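# Active Cost-Sensitive Classification with Few Oracle Calls and Near-Optimal Cost Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning for cost-sensitive classification with $K$ labels. The learner sees a stream of $n$ examples, queries individual costs, and accesses a convex regression class of pseudo-dimension $d$ through a square loss oracle. Our algorithm calls the oracle $\tilde O(d)$ times in total, whereas earlier algorithms call it on every example. Its excess cost depends on $K$ only through logarithms. Neither guarantee is possible without convexity. Its label complexity involves no disagreement coefficient. We also give a rule for choosing which costs to query. On 99% of the instances in a smoothed family, its labeling effort is within a polylogarithmic factor of that of any accurate streaming learner, apart from an additive term for the smoothing.

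## 1 Introduction

Active learning saves effort by requesting only the feedback that matters. In cost-sensitive multiclass classification (CSMC), each example carries $K$ hidden costs, and the learner may query any subset of them. It must therefore decide both which examples to inspect and which costs to request. We write $L_1$ for the number of examples inspected and $L_2$ for the number of costs requested.

Krishnamurthy, Agarwal, Huang, Daumé and Langford (2019) proposed the algorithm COAL for this problem and bounded its oracle complexity, excess cost and label complexity. We improve all three under their assumptions, with an algorithm called Priced Elimination with Affine Tests (PEAT). In the table, $\tau$ is the Massart margin, $\theta_1$ is their disagreement coefficient, and logarithms are omitted.

| | COAL | PEAT |
|---|---|---|
| Oracle calls | $Kn^5$ | $d$ |
| Excess cost, no noise condition | $\sqrt{Kd/n}$ | $\sqrt{d/n}$ |
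| Excess cost, Massart noise | $Kd/(n\tau)$ | $d/(n\tau)$ |
| $L_1$, Massart noise | $Kd\theta_1/\tau^2$ | $d/\tau^2$ |
| $L_2$, Massart noise | $K^2d\theta_1/\tau^2$ | $Kd/\tau^2$ |

Our results are as follows.

1. The number of oracle calls is polylogarithmic in $n$ and $K$, whatever the noise (Theorem 1).
2. A simple query rule attains the remaining rows of the table, and their Tsybakov analogues, without knowing the noise level (Theorems 2 and 3).
3. A second rule prices each cost separately. For any weighting of $L_1$ and $L_2$, its effort is bounded by the value of a design problem that accounts for the length of the stream (Theorem 4). Every accurate streaming learner pays nearly this value on most instances of a smoothed family (Theorem 5). The two bounds differ by no polynomial factor in $d$ or $K$.

## 2 Related Work

Regression-based active learners for general classes usually search a version space at each example. Foster et al. (2018) simplified this search using epochs. Zhu and Nowak (2022) obtain binary active learning with a number of oracle calls nearly linear in $n$. Their label complexity is a product of the class complexity and the value function disagreement coefficient of Foster et al. (2021). The multiclass bounds of Sekhari et al. (2023) and Ganju et al. (2025) have a similar product form, and these methods also search at each example.

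For binary pool-based learning with known linear features, Gentile et al. (2022) obtain the rates of Theorems 2 and 3. Our outer loop follows their staged elimination with pointwise confidence intervals, an idea that goes back to Auer (2002). Those two theorems extend their rates to streams, to $K$ separately queried costs, and to convex classes known only through the oracle.

**Advances over Krishnamurthy et al. (2019).** Besides the bounds in the table, they state a variant with Hanneke's coefficient in place of $K\theta_1$. They observe that their low-noise bound on $L_2$ does not benefit when few labels are competitive, and they ask for guarantees finer than disagreement coefficients. Theorems 4 and 5 address both points.

**Comparison with instance-dependent bounds.** Camilleri et al. (2021) characterize the trade-off between stream length and queries for linear best-arm identification. Li et al. (2022) treat policy learning in contextual bandits. In both, the instance-dependent lower bound concerns exact identification. The upper bound exceeds it by the logarithm of the number of candidates, which here is about $Kd$. The competitive ratio of Price and Zhou (2023) is also the logarithm of the class size. Brunskill et al. (2026) give design-based upper bounds with actively sampled contexts. Shahverdikondori et al. (2026) give tight rates for finitely many contexts, in the worst case over rewards. To our knowledge, no earlier result matches the effort for individual cost queries instance by instance without a dimension factor.

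## 3 Problem Setting and Notation

Pairs $(x_t,c_t)\in\mathcal X\times[0,1]^K$ arrive i.i.d. from $\mathcal D$, with $K\ge2$. The learner sees $x_t$, queries some coordinates of $c_t$, and moves on. Let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$, and let $\mathcal F=\mathcal G^K$.

**Assumption 1.** The function $f^\star(x;y)=\mathbb E[c(y)\mid x]$ belongs to $\mathcal F$.

**Assumption 2.** $\mathcal G$ is compact and convex, with pseudo-dimension $1\le d<\infty$.

Given points, real targets and nonnegative weights, the oracle returns an exact minimizer of the weighted square loss over $\mathcal G$. All functions and suprema are taken to be measurable.

The excess cost of a classifier $h$ and the gap of a label $y$ under a regressor $f$ are
$$\mathrm{Reg}(h)=\mathbb E\big[f^\star(x;h(x))-\min_y f^\star(x;y)\big],\qquad \Delta_y(x)=\big|f(x;y)-\min_{y'\ne y}f(x;y')\big|.$$
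With $f=f^\star$, put $P_\zeta=\mathbb P[\min_y\Delta_y(x)\le\zeta]$. *Massart noise* means $P_\zeta=0$ for $\zeta<\tau$. *Tsybakov noise* means $P_\zeta\le\beta\zeta^\alpha$ for $\zeta\le\tau_0$.

Fix $\lambda\in[0,1]$. Querying a set $S$ of labels on one example takes effort
$$\mathrm{eff}(S)=\lambda\mathbf 1\{S\neq\emptyset\}+(1-\lambda)|S|/K.$$
The total effort is $L=\lambda L_1+(1-\lambda)L_2/K$.

For $\delta\in(0,1/2)$, set $\Lambda=4\log(4nKd/\delta)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\Lambda$. We assume $n\ge Cd\Lambda^2$. For smaller $n$, making no calls or queries already satisfies our upper bounds.

Let $V=\mathrm{span}(\mathcal G-\mathcal G)$. We start from an elementary fact, which may be folklore.

**Lemma 1.** $\dim V=d$.

So the class is affine in $d$ features, although the learner is not given them. For a feature map $\phi$ and a matrix $A\succeq0$, define the *width*
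$$\sigma_A(x)=\sup\{u^\top\phi(x):u^\top Au\le1\}.$$
It equals $(\phi(x)^\top A^+\phi(x))^{1/2}$ when $\phi(x)\in\mathrm{range}(A)$, and is infinite otherwise.

## 4 Priced Elimination with Affine Tests

Suppose first that we know $g_0\in\mathcal G$ and a map $\phi$ of dimension at most $d$ such that each $f^\star(\cdot;y)-g_0$ is linear in $\phi$. Section 4.1 removes this assumption. Let $J=\lceil\log_2n\rceil$, $\gamma_j=2^{-j}$ and $s_j=\gamma_j/\sqrt\Lambda$.

**Main routine.** Start with the open set $O_1=\mathcal X$ and the candidate labels $Y_1(x)=[K]$. For $j=1,\dots,J$:

1. Run a query rule on fresh examples. Let $A_y$ be the sum of $\phi\phi^\top$ over this round's queries to label $y$. Let $\hat f_j(\cdot;y)$ be the unconstrained least squares fit of the form $g_0+u^\top\phi$ to those queries.
2. Freeze the set $F_j=\{x\in O_j:\max_{y\in Y_j(x)}\sigma_{A_y}(x)>s_j\}$.
3. For $x\in O_j\setminus F_j$, let $Y_{j+1}(x)$ contain the labels of $Y_j(x)$ whose estimate is within $2\gamma_j$ of the smallest estimate in $Y_j(x)$. Put $x$ in $O_{j+1}$ if at least two labels remain.

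The output $h(x)$ is the first label in the last candidate set defined for $x$. All these sets are evaluated on demand from the stored matrices and fits.

Both query rules read examples in blocks of length $m$.

**Sweep$(O,s)$.** Start from $A=0$ and read one block. Whenever $x\in O$ and $\sigma_A(x)>s$, query every label and add $\phi(x)\phi(x)^\top$ to $A$.

PEAT with Sweep uses $m=\lfloor n/(4J)\rfloor$ and calls Sweep$(O_j,s_j)$ in round $j$.

**Priced$(O,Y,s,p)$.**

1. Read one block without querying. Let $U$ be the list of its examples that lie in $O$.
2. Run Sweep$(\mathcal X,1)$ to obtain $A_0$, and set every $A_y=A_0$. Call $x$ *eligible* if $\sigma_{A_0}(x)\le1$.
3. With $\bar s=s/(2\Lambda)$, define the potential
$$\Psi=1+\sum_{z\in U}(1+I_z)^{-\Lambda},\qquad I_z=\bar s^2\Big(\sum_{y\in Y(z)}\sigma_{A_y}(z)^{2\Lambda}\Big)^{-1/\Lambda}.$$
For eligible $x$, let $a_y(x)$ be the derivative of $-\log\Psi$ when $A_y$ moves in the direction $\phi(x)\phi(x)^\top$.
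4. For $B=1,2,4,\dots,2^J$, read one block. On each eligible $x$, query a set $S$ maximizing
$$\sum_{y\in S}a_y(x)-\mathrm{eff}(S)/B,$$
and add $\phi(x)\phi(x)^\top$ to $A_y$ for each $y\in S$. Stop as soon as $\Psi\le\Psi_\star:=4mp+2\Lambda+4$.

Given a target $\epsilon\in(0,1)$, PEAT with Priced uses $m=\lfloor n/(4J(J+3))\rfloor$. In round $j$ it calls Priced$(O_j,Y_j,s_j,p_j)$ with $p_j=\epsilon/(2400J\gamma_j)$.

The potential is a smooth count of the reference points that still have a wide candidate label. The rule buys a cost when the resulting drop in potential justifies the price, even on an example whose best label is already known. The best $S$ is either empty or $\{y:a_y(x)>(1-\lambda)/(KB)\}$, so it is easy to find. This greedy scheme is in the tradition of multiplicative weights for covering problems (Arora et al., 2012).

### 4.1 Efficient Computation of the Features

One oracle call gives some $g_0\in\mathcal G$. We then grow a list $\phi$ of functions in $V$. Finding a basis through an optimization oracle is familiar from Awerbuch and Kleinberg (2008).

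**Test$(X)$, for finite $X\subset\mathcal X$.** Draw a standard Gaussian vector $r$ in the orthogonal complement of $\mathrm{span}(\phi|_X)$ in $\mathbb R^X$. Call the oracle with unit weights on the targets $g_0+r$, and again on $g_0-r$. Pass if both answers agree with $g_0$ on $X$. Otherwise return an answer $g$ that does not.

Let $X_0$ be the first $\lfloor n/2\rfloor$ examples, on which we make no queries. Repeat Test$(X_0)$, appending $g-g_0$ to $\phi$ after each failure, until it passes. The features may still be incomplete on the exceptional set
$$\mathcal E=\{x: v(x)\ne0\text{ for some }v\in V\text{ that vanishes on }X_0\}.$$
We will see that Test$(X_0\cup X)$ passes exactly when $X$ avoids $\mathcal E$.

Examples from $\mathcal E$ could corrupt the fits, but testing each example would take order $n$ calls. We instead run the main routine speculatively on the second half of the stream, in segments. Let $k=60d\Lambda$, and let $\bar L$ be the effort spent on the examples retained before the current segment.

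- A segment ends when it has $\lfloor n/(4k)\rfloor$ examples, when its effort reaches $1+\bar L/k$, or when the routine halts.
- We then test the segment together with $X_0$. If the test passes, we retain the segment.
- If it fails, binary search finds the segment's first example in $\mathcal E$. We rewind the routine to just before that example and discard the segment from that example onward.

Discarded queries still count toward $L$. If the stream runs out, we output any classifier.

**Theorem 1.** With either query rule and probability at least $1-\delta$, PEAT makes $O(d\Lambda^2)$ oracle calls. It uses polynomially many other arithmetic operations and function evaluations. Prediction needs no oracle calls.

## 5 Generalization Analysis

**Theorem 2.** With probability at least $1-\delta$, PEAT with Sweep satisfies
$$\mathrm{Reg}(h)\le\inf_{\zeta>0}\Big\{\zeta P_\zeta+\frac{Cd\Lambda^3}{\zeta n}\Big\}.$$

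The bound for COAL has the same form, with a second term linear in $K$. Theorem 2 gives excess cost $\tilde O(\sqrt{d/n})$ in general and $\tilde O(d/(n\tau))$ under Massart noise. Under Tsybakov noise, take $\zeta=(d/n)^{1/(\alpha+2)}$. Once this is at most $\tau_0$, the excess cost is $\tilde O((d/n)^{(\alpha+1)/(\alpha+2)})$ for fixed $\beta$.

## 6 Label Complexity Analysis

**Theorem 3.** With probability at least $1-\delta$, PEAT with Sweep satisfies
$$L_1\le C\inf_{0<\zeta\le1}\Big\{nP_\zeta+\frac{d\Lambda^2}{\zeta^2}\Big\},\qquad L_2= KL_1.$$

Thus $L_1=O(d\Lambda^2/\tau^2)$ under Massart noise, and $L_1=\tilde O(d^{\alpha/(\alpha+2)}n^{2/(\alpha+2)})$ under Tsybakov noise.

### 6.1 Competing with Every Streaming Learner

A *design* is a tuple of bounded functions $w_y:\mathcal X\to[0,\infty)$. When every $w_y\le n$, it describes a learner that queries label $y$ on $x$ with probability $w_y(x)/n$. Its effort and widths are
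$$\mathrm{eff}(w)=\mathbb E\Big[\lambda\max_yw_y+\frac{1-\lambda}K\sum_yw_y\Big],\qquad \sigma^w_y(x)=\sup\{v(x):v\in V,\ \mathbb E[w_yv^2]\le1\}.$$
The design is *regular* if $\sigma_y^w(x)\le1$ whenever $w_y(x)>0$. This excludes designs that rely on examples too rare to be sampled.

**Definition 1.** For $f\in\mathcal F$, let
$$R_f(w)=\mathbb E\Big[\max_y\ \min\{1,\sigma_y^w(x)\}\,\mathbf 1\{\Delta_y(x)\le\sigma_y^w(x)\}\Big],$$
$$\Phi_f(\epsilon,n)=\inf\{\mathrm{eff}(w): w\text{ regular},\ w\le n,\ R_f(w)\le\epsilon\}.$$

In words, $R_f$ charges each example the largest width of a label whose gap is unresolved. The best design depends on $f$ and on the marginal of $x$. PEAT knows neither.

**Theorem 4.** Suppose that $n\ge CKd\Lambda^3/\epsilon$ and that
$$\Phi=\Phi_{f^\star}\Big(\frac{\epsilon}{C\Lambda},\frac{n}{C\Lambda^6}\Big)$$
is finite. With probability at least $1-\delta$, PEAT with Priced satisfies $\mathrm{Reg}(h)\le\epsilon$ and $L\le C\Lambda^6(\Phi+d)$.

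At a single known instance $f^0$, a learner can output the best classifier without querying. For a lower bound, we therefore perturb the instance.

**Definition 2 (smoothed family).** Fix a marginal, a basis $\bar\phi$ of $V$, a center $f^0\in\mathcal F$, and a design $w^0\le n$ for which each $H_y=\mathbb E[w_y^0\bar\phi\bar\phi^\top]$ is invertible. Draw independent $\xi_y\sim N(0,H_y^{-1})$ and set
$$f(\cdot;y)=f^0(\cdot;y)+\xi_y^\top\bar\phi.$$
Call $f$ *valid* if it lies in $\mathcal F$ and takes values in $[1/4,3/4]$. We require that $f$ be valid with probability at least $1-\epsilon$. The family $\pi$ is the law of $f$ conditioned on validity. Given $f$ and $x$, the costs are independent Bernoulli variables with means $f(x;y)$.

**Theorem 5.** Let $1/n\le\epsilon\le1/2$. Consider any streaming learner on $n$ examples whose expected excess cost under $\pi$ is at most $\epsilon$. It may know $\pi$ and the marginal. Let $b\ge1$ and $\Gamma=C\Lambda^2b^2/\delta^2$. With probability at least $1-\delta$ over $f\sim\pi$ and the run, its effort $L$ satisfies
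$$\Phi_f(\epsilon/b,\ \Gamma n)\le\Gamma\,\big(L+\mathrm{eff}(w^0)\big).$$

**Corollary 1.** In this setting, run PEAT with Priced on the same $f$, using $\tilde O(n+Kd/\epsilon)$ examples. With probability at least $0.99$ over $f$ and both runs, its excess cost is at most $\epsilon$ and its effort is $\tilde O(L+\mathrm{eff}(w^0))$.

The term $\mathrm{eff}(w^0)$ accounts for what the competitor knows in advance, and it is often small. For example, let $\mathcal X$ be finite with a fully supported marginal, let $\mathcal G=\{g\in\frac12+V:0\le g\le1\}$, and let $f^0$ take values in $[3/8,5/8]$. By Kiefer and Wolfowitz (1960), there is a density $\nu$ relative to the marginal such that
$$v(x)^2\le d\,\mathbb E[\nu v^2]\qquad\text{for all }v\in V,\ x\in\mathcal X.\tag{1}$$
A Gaussian tail bound shows that $w_y^0=128d\log(2K|\mathcal X|/\epsilon)\,\nu$ satisfies Definition 2 once $n\ge\max w^0$. Its effort is $O(d\log(K|\mathcal X|/\epsilon))$.

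### 6.2 Three Examples

**The worst-case rates, and the role of convexity.** Let $x$ be uniform on $N$ points, and let $\tau\le1/4$. At each point, one uniformly random label has Bernoulli$(1/2-\tau)$ cost and the others have Bernoulli$(1/2)$ cost. The Pinsker argument of Auer et al. (2002, Lemma A.1) shows that $T$ queries at a point identify its best label with probability at most $1/K+C\tau\sqrt{T/K}$.

Suppose $\mathbb EL_2\le cKN/\tau^2$ for a small constant $c$. By Markov's inequality, at least half of the points each receive more than $16cK/\tau^2$ queries with probability at most $1/8$. Each of these is misclassified with probability at least $1/4$, so the expected excess cost is at least $\tau/8$. Taking $\mathcal G=[0,1]^N$ and $d=N$ shows that smaller excess cost needs $\mathbb EL_2=\Omega(Kd/\tau^2)$ and $n\ge\mathbb EL_1=\Omega(d/\tau^2)$. This matches Theorems 2 and 3 up to logarithms.

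Now take the nonconvex class $\{1/2-\tau\mathbf 1_S:|S|\le d\}$, with $d\ge\log(100K)$ and $N=\lfloor Kd/8\rfloor$. It has pseudo-dimension $d$. The instance is realizable except with probability $K\binom NdK^{-d}\le1/100$. Since $L_2\le Kn$, expected excess cost $\tau/10$ needs $n=\Omega(Kd/\tau^2)$. So Theorem 2 fails without convexity.

**Few oracle calls also require convexity.** Let $x$ be uniform on $N$ points, and hide a uniformly random point $u$. The class consists of the constant $1/4$, the functions $1-\frac12\mathbf 1_S$ with $|S|\le2$, and $g_u=1-\mathbf 1_{\{u\}}$. It has constant pseudo-dimension. The two labels have noiseless costs $1/4$ and $g_u$, so the margin is $1/4$.

In an oracle call, rank the points by the loss saved when the prediction there moves from $1$ to $0$. Moving halfway saves at least half as much. Hence, unless $u$ is one of the top two points, moving those two halfway is at least as good as $g_u$, and the oracle can answer as if $g_u$ were absent.

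A learner limited to $T$ calls and $L_1$ inspected examples therefore finds the optimal classifier with probability at most $(2T+L_1+1)/N$. Excess cost below $1/(4N)$ needs $T+L_1=\Omega(N)$. For a convex class of constant pseudo-dimension with this margin, Theorems 1–3 make both quantities polylogarithmic in $N$.

**What pricing gains.** Let $\mathcal X$ be finite with full support, and suppose $\Delta_y(x)\ge\tau_y>0$ for all $x$. By (1), the design $w_y=2d\nu/\tau_y^2$ is regular and has $R_{f^\star}(w)=0$. With $\lambda=0$ and a long enough stream, Theorem 4 gives
$$L_2=\tilde O\Big(d\sum_y\tau_y^{-2}\Big)$$
without knowledge of the $\tau_y$. If two labels have gap $\tau$ and the rest have constant gap, this is $\tilde O(d/\tau^2+Kd)$, compared with $\tilde O(Kd/\tau^2)$ from Theorem 3.

## 7 Proofs

Each upper bound excludes $O(KJ^2)$ events of probability $O(de^{-\Lambda})$. Their total probability is below $\delta$, and we exclude them as they arise.

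### 7.1 Supporting Results

**Proof of Lemma 1.** Suppose $g_0,\dots,g_r\in\mathcal G$ are affinely independent. Choose $x_1,\dots,x_r$ so that the matrix $\big((g_j-g_0)(x_i)\big)_{i,j}$ is invertible. By convexity, the evaluations of $\mathcal G$ on these points contain a ball in $\mathbb R^r$. Thresholds at its center are shattered, so $r\le d$. Conversely, a subset of an $r$-dimensional affine space of functions has pseudo-dimension at most $r$ (Pollard, 1984). ∎

**Lemma 2.** Let $H\succeq0$ be a fixed matrix of dimension at most $d$. Let $M_t$ be a finite adapted sequence with $0\preceq M_t\preceq H$. With probability at least $1-2de^{-\Lambda}$,
$$\tfrac12\sum_t\mathbb E_{t-1}M_t-\Lambda H\ \preceq\ \sum_tM_t\ \preceq\ 2\sum_t\mathbb E_{t-1}M_t+\Lambda H.$$

*Proof.* This is the standard matrix Chernoff argument. Restrict to the range of $H$ and normalize so that $H=I$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{G+M}\le\operatorname{tr}e^{G+\log\mathbb Ee^M}$ for fixed symmetric $G$ and random symmetric $M$ (Tropp, 2012, Corollary 3.3). For $0\preceq M\preceq I$, we have $\log\mathbb Ee^M\preceq2\mathbb EM$ and $\log\mathbb Ee^{-M}\preceq-\frac12\mathbb EM$. Thus the trace exponentials of $\sum(M_t-2\mathbb E_{t-1}M_t)$ and $\sum(\frac12\mathbb E_{t-1}M_t-M_t)$ are supermartingales starting from at most $d$. Apply Markov's inequality. ∎

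The next lemma is an elliptical potential bound that needs no norm or conditioning assumption. It uses leave-one-out leverages, as in Forster and Warmuth (2002).

**Lemma 3.** Let $s\le1$. Except with probability $4e^{-\Lambda}$, Sweep$(O,s)$ queries at most $12d\Lambda/s^2$ examples, and its final matrix satisfies
$$\mathbb P[x\in O,\ \sigma_A(x)>s]\le\frac{26d\Lambda}{ms^2}.$$

*Proof.* Replace $\phi$ by $\phi\mathbf 1_O$, and write $\phi_t=\phi(x_t)$. Let $Q_t$ be the query indicator. Put $A_t=\sum_{i\le t}Q_i\phi_i\phi_i^\top$ and $\bar A_t=\sum_{i\le t}\phi_i\phi_i^\top$. For $\iota>0$, define
$$a_t=\phi_t^\top(A_{t-1}+\iota I)^{-1}\phi_t\ \ge\ b_t=\phi_t^\top(\bar A_{t-1}+\iota I)^{-1}\phi_t.$$
The matrix determinant lemma and $A_m\preceq\bar A_m$ give
$$\sum_tQ_t\log(1+a_t)\le\sum_t\log(1+b_t).$$

Write $\log(1+a)=h_1(a)+h_2(a)$, where $h_1(a)=\log(1+\min\{a,1\})$. The function $h_2$ is nondecreasing and vanishes on $[0,1]$. If $Q_t=0$, then $b_t\le a_t\le1$. Hence $h_2(b_t)\le Q_th_2(a_t)$ for every $t$, and subtracting gives
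$$\sum_tQ_th_1(a_t)\le\sum_th_1(b_t)\le2\sum_t\frac{b_t}{1+b_t}.$$
Letting $\iota\downarrow0$ yields $(s^2/2)\sum_tQ_t\le2\sum_t\ell_t$, where $\ell_t=\phi_t^\top\bar A_t^+\phi_t\in[0,1]$.

Condition on the unordered first $t$ examples and on all later ones. By exchangeability, $\ell_t$ has conditional mean $\mathrm{rank}(\bar A_t)/t\le d/t$. The scalar case of Lemma 2, applied in reverse time, gives $\sum_t\ell_t\le3d\Lambda$. This proves the query bound.

Widths only decrease during the sweep. Another use of Lemma 2 therefore gives
$$m\,\mathbb P[x\in O,\sigma_A(x)>s]\le\sum_t\mathbb E_{t-1}Q_t\le2\sum_tQ_t+2\Lambda.\qquad∎$$

### 7.2 Proof of Theorem 1

**The test is correct.** Let $g$ be the answer for the target $g_0\pm r$, and put $v=(g-g_0)|_X$. Comparing its loss with that of $g_0$ gives $\|v\|^2\le\pm2\langle r,v\rangle$. So a nonzero $v$ lies outside $\mathrm{span}(\phi|_X)$.

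Conversely, suppose $V|_X\ne\mathrm{span}(\phi|_X)$. Almost surely, some $g'\in\mathcal G$ has $\langle r,g'-g_0\rangle\ne0$. A small step from $g_0$ toward $g'$ stays in $\mathcal G$ and lowers the loss for one of the two targets, so the test fails.

By Lemma 1, feature extraction thus takes at most $2d+3$ calls. It ends with $V=\mathrm{span}(\phi)\oplus V_0$, where $V_0$ consists of the functions in $V$ that vanish on $X_0$. It follows that Test$(X_0\cup X)$ passes exactly when $X\cap\mathcal E=\emptyset$. Outside $\mathcal E$, every $f^\star(\cdot;y)-g_0$ is linear in $\phi$.

**Exceptional examples are rare.** For the analysis, run Sweep$(\mathcal X,1)$ on the first half of the stream with a full basis of $V$. Every point of $\mathcal E$ ends with infinite width. Lemma 3 gives
$$\mathbb P(\mathcal E)\le26d\Lambda/\lfloor n/2\rfloor\le1/2.$$
By Lemma 2, at most $k$ examples of the second half lie in $\mathcal E$.

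**Rewinding is cheap.** At most $k$ segments fail, so at most $n/4$ examples are discarded. The main routine needs at most $n/4$ examples, so it finishes. Each failed segment wastes effort at most $2+\bar L/k$. With $\bar L$ now denoting the final retained effort,
$$L\le2\bar L+2k.\tag{2}$$

At most $2k$ passing segments end because of their length. A passing segment that ends because of its effort multiplies $\bar L+k$ by at least $1+1/k$, so there are $O(k\log n)$ of these. Each failed segment needs $O(\log n)$ tests. The total is $O(k\log n)=O(d\Lambda^2)$ calls. The remaining work is linear algebra and evaluation of $\Psi$ and its derivative. ∎

**Reduction to known features.** Call an arrival *live* if no earlier example in its segment lies in $\mathcal E$. Given $X_0$, this is determined by the past. So live arrivals are i.i.d. from $\mathcal D$, if we extend the stream indefinitely for the analysis. The retained examples are exactly the live arrivals outside $\mathcal E$.

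The main routine therefore runs on an i.i.d. stream from $\mathcal D'=\mathcal D(\,\cdot\mid x\notin\mathcal E)$, with correct features. Writing primes for quantities under $\mathcal D'$, we have
$$\mathrm{Reg}(h)\le(1-\mathbb P(\mathcal E))\mathrm{Reg}'(h)+Cd\Lambda/n,\qquad(1-\mathbb P(\mathcal E))P'_\zeta\le P_\zeta.\tag{3}$$

### 7.3 Proof of the Generalization Bound

The first part of this argument applies to both query rules.

Within a round, queries do not depend on that round's costs. Condition on the past and on the round's unlabeled examples. At a point $x\notin\mathcal E$ of finite width, the error of $\hat f_j(x;y)$ is a linear combination of independent centered costs. Its squared coefficients sum to $\sigma_{A_y}(x)^2$. If this width is at most $s_j$, Hoeffding's inequality shows that the error exceeds $\gamma_j$ with probability at most $2e^{-2\Lambda}$.

Call $x$ *good* if every estimate used for it in Step 3 is accurate to $\gamma_j$. By Fubini's theorem and Markov's inequality, the other points have $\mathcal D'$-mass at most $1/n$, except with probability $2nKJe^{-2\Lambda}\le e^{-\Lambda}$.

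At a good point, optimal labels are never removed, and every label in $Y_j(x)$ has excess cost at most $4\gamma_{j-1}=8\gamma_j$. An open point has at least two candidates, so
$$x\in O_j\text{ good},\ y\in Y_j(x)\quad\Longrightarrow\quad\Delta_y(x)\le8\gamma_j.\tag{4}$$
A good point incurs excess cost at most $8\gamma_j$ if it lies in $F_j$, at most $4/n$ if it lies in $O_{J+1}$, and zero otherwise. Hence
$$\mathrm{Reg}'(h)\le\frac5n+\sum_j8\gamma_j\mathbb P'(F_j).\tag{5}$$

Now use Sweep, and let $\zeta\le1$. Points with excess cost in $(0,\zeta]$ contribute at most $\zeta P'_\zeta$. For the others, only rounds with $8\gamma_j>\zeta$ matter in (5). Lemma 3 gives
$$\mathrm{Reg}'(h)\le\zeta P'_\zeta+\frac5n+\sum_{j:\,8\gamma_j>\zeta}8\gamma_j\frac{26d\Lambda^2}{m\gamma_j^2}\le\zeta P'_\zeta+\frac{Cd\Lambda^3}{\zeta n}.$$
Apply (3). For $\zeta>1$, the claim is trivial because $P_\zeta=1$. ∎

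### 7.4 Proof of the Label Complexity Bounds

**Proof of Theorem 3.** By Lemma 3, the rounds with $8\gamma_j>\zeta$ together query at most $Cd\Lambda^2/\zeta^2$ examples. In any other round, (4) gives $\mathbb P'(O_j)\le P'_\zeta+1/n$. By Lemma 2, such a round contains at most $2m(P'_\zeta+1/n)+\Lambda$ open examples, and only these can be queried. Sum over rounds and apply (2) and (3). ∎

The next lemma says that Priced does about as well as any fixed regular design. In it, probabilities refer to the stream that the rule sees, and widths refer to $\mathrm{span}(\phi)$.

**Lemma 4.** Let $n_0=m/(300\Lambda)$. Suppose a regular design $w\le n_0$ satisfies
$$\mathbb P\Big[x\in O,\ \max_{y\in Y(x)}\sigma_y^w(x)>\bar s/5\Big]\le p.$$
Except with probability $O(Kde^{-\Lambda})$, Priced$(O,Y,s,p)$ uses effort at most $C\Lambda^2(\mathrm{eff}(w)+d)$ and ends with
$$\mathbb P\Big[x\in O,\ \max_{y\in Y(x)}\sigma_{A_y}(x)>s\Big]\le150p+\frac{CKd\Lambda}m.$$

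*Proof.* **Step 1: eligible examples suffice.** Put
$$q_y=w_y/n_0,\qquad A_y^\star=\mathbb E[w_y\phi\phi^\top],\qquad\tilde A_y=\mathbb E[w_y\mathbf 1_{\rm eligible}\,\phi\phi^\top].$$
During the sweep, let $M_t=q_y(x_t)Q_t\phi_t\phi_t^\top$. Regularity gives $M_t\preceq A_y^\star$, and clearly $\sum_tM_t\preceq A_0$.

A point that is ineligible at the end would have been queried at every step. Hence $\mathbb E_{t-1}M_t\succeq(A_y^\star-\tilde A_y)/n_0$. Lemma 2 gives $A_0\succeq150\Lambda(A_y^\star-\tilde A_y)-\Lambda A_y^\star$, and so
$$\tilde A_y\succeq\tfrac12A_y^\star-A_0.\tag{6}$$

**Step 2: each query achieves its predicted progress.** All the matrices $A_y$ keep the range of $A_0$. A reference point with $\phi(z)$ outside this range contributes the constant $1$ to $\Psi$, and one with $\phi(z)=0$ contributes $0$. For the others, write
$$u_{zy}=A_y^+\phi(z),\qquad v_{zy}=\sigma_{A_y}(z)^2,\qquad T_z=\sum_{y\in Y(z)}v_{zy}^\Lambda.$$
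Differentiation gives $a_y(x)=D_y(\phi(x)\phi(x)^\top)$, where
$$D_y(M)=\frac\Lambda\Psi\sum_{z:\,y\in Y(z)}(1+I_z)^{-\Lambda-1}\cdot\frac{I_z}{T_z}\cdot v_{zy}^{\Lambda-1}\cdot u_{zy}^\top Mu_{zy}.\tag{7}$$

Let $x$ be eligible, and add $t\phi(x)\phi(x)^\top$ to $A_y$ for each $y\in S$, with $0\le t\le1/\Lambda$. Each matrix stays between $A_y$ and $(1+t)A_y$. The four factors in a summand of (7) shrink by at most $(1+t)^{\Lambda+1}$, $1$, $(1+t)^{\Lambda-1}$ and $(1+t)^2$, respectively. The last bound is the Sherman–Morrison formula.

The product of these is at most $e^3<21$, so $-d\Psi/dt$ stays above $1/21$ of its initial value. Continuing to $t=1$ only lowers $\Psi$ further. Therefore
$$\Psi_{\rm new}\le\Psi\Big(1-\frac1{21\Lambda}\sum_{y\in S}a_y(x)\Big).\tag{8}$$

The chosen set satisfies $\mathrm{eff}(S)\le B\sum_{y\in S}a_y(x)$, and $1\le\Psi\le m+1$ throughout. By (8), the total effort in the priced blocks up to level $B$ is at most $21\Lambda^2B$.

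**Step 3: the design offers a descent direction.** Call $z\in U$ *covered* if $\sigma_y^w(z)\le\bar s/5$ for all $y\in Y(z)$. By Lemma 2, at most $2mp+\Lambda$ points of $U$ are uncovered. By (6), covered points have $\phi(z)\in\mathrm{range}(A_0)$.

Fix a covered $z$ with $I_z\le2$, and drop the subscript $z$. For $y\in Y(z)$, the definition of width gives $u_y^\top A_y^\star u_y\ge25v_y^2/\bar s^2$. Also $u_y^\top A_0u_y\le v_y$. By (6) and the power mean inequality,
$$\frac IT\sum_{y\in Y(z)}v_y^{\Lambda-1}u_y^\top\tilde A_yu_y\ \ge\ \frac{25}2\cdot\frac{\sum_{y\in Y(z)}v_y^{\Lambda+1}}{T^{1+1/\Lambda}}-I\ \ge\ \frac{25}2K^{-1/\Lambda}-2\ \ge\ 2.$$

Points with $I_z>2$ contribute at most $m3^{-\Lambda}\le1$ to $\Psi$. So while $\Psi>\Psi_\star$, covered points with $I_z\le2$ contribute at least $\Psi-(2mp+\Lambda+2)\ge\Psi/2$. Every summand of (7) is nonnegative, and hence
$$\sum_yD_y(\tilde A_y)\ge\Lambda/3.\tag{9}$$

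**Step 4: the rule stops.** Let $B$ be the first level with $B\ge\mathrm{eff}(w)$. It exists because $\mathrm{eff}(w)\le n$, and it satisfies $B\le2\,\mathrm{eff}(w)+1$.

On eligible $x$, compare the chosen set with $\{y:q_y(x)\ge\omega\}$, where $\omega$ is uniform on $(0,1)$. Over a fresh example, this alternative has expected effort at most $\mathrm{eff}(w)/n_0$. Its expected sum of $a_y$ is $\sum_yD_y(\tilde A_y)/n_0$. By (9) and $\Lambda\ge6$, the chosen set satisfies
$$\mathbb E\sum_{y\in S}a_y(x)\ge\frac{\Lambda/3-1}{n_0}\ge\frac\Lambda{6n_0}$$
at each step of this block before stopping.

By (8), each such step multiplies the conditional expectation of $\Psi$ by at most $e^{-1/(126n_0)}$. Since $\Psi\ge1$, the block ends without stopping with probability at most $(m+1)e^{-2\Lambda}\le e^{-\Lambda}$. Step 2 and Lemma 3 now give the effort bound.

**Step 5: passing to the population.** We use a randomization argument like that of Schapire et al. (1998) for margin bounds. For vectors $u=(u_1,\dots,u_K)$, let
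$$G_u=\{x\in O:u_y^\top\phi(x)>s\text{ for some }y\in Y(x)\}.$$
By Sauer's lemma, these sets have at most $\Pi=(2m+1)^{Kd}$ traces on $2m$ points. Let $\hat{\mathbb P}$ be the empirical measure of the reference block. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives, except with probability $e^{-\Lambda}$,
$$\mathbb P(G_u)\le2\hat{\mathbb P}(G_u)+\frac{4(\log(4\Pi)+\Lambda)}m\qquad\text{for all }u.\tag{10}$$

Average (10) over $u_y\sim N(0,(A_y+\iota I)^{-1})$, using the final matrices. A point of $O$ with $\sigma_{A_y+\iota I}(x)>s$ for some candidate $y$ lies in $G_u$ with probability at least $0.15$.

A reference point with a candidate width above $\sqrt\Lambda\,\bar s$ has $I_z<1/\Lambda$, so it contributes at least $1/e$ to $\Psi$. There are thus at most $e\Psi_\star$ such points. Every other reference point lies in $G_u$ with probability at most $Ke^{-2\Lambda}\le1/m$. Letting $\iota\downarrow0$, we obtain
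$$0.15\,\mathbb P\Big[x\in O,\max_{y\in Y(x)}\sigma_{A_y}(x)>s\Big]\le\frac{2(e\Psi_\star+1)+CKd\Lambda}m.$$
Substituting $\Psi_\star$ completes the proof. ∎

**Proof of Theorem 4.** Fix in advance a design $w$ that is feasible for $\Phi$, with $\mathrm{eff}(w)\le\Phi+1$.

We first transfer it to $\mathcal D'$. Let $n_1=\lfloor n/2\rfloor/(4\Lambda)$, so that $w\le n_1$. Apply Lemma 2 on the first half of the stream, using a full basis $\bar\phi$ of $V$, with
$$M_t=\frac{w_y(x_t)}{n_1}\bar\phi(x_t)\bar\phi(x_t)^\top,\qquad H=\mathbb E[w_y\bar\phi\bar\phi^\top].$$
It gives $\sum_tM_t\succeq\Lambda H$. Every $v\in V_0$ therefore has $\mathbb E[w_yv^2]=0$. By regularity, $v$ vanishes wherever $w_y>0$, so $w$ vanishes on $\mathcal E$.

Consequently, $w'=(1-\mathbb P(\mathcal E))w$ has the same effort under $\mathcal D'$ as $w$ has under $\mathcal D$. Its widths relative to $\mathrm{span}(\phi)$ are no larger. It is regular, and $R'_{f^\star}(w')\le2\epsilon/(C\Lambda)$.

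In round $j$, we apply Lemma 4 to $6400\Lambda^3w'$, conditionally on the past. This design is regular, and it is at most $n_0$ when $C$ is large. Its width exceeds $\bar s/5=\gamma_j/(10\Lambda^{3/2})$ exactly when $\sigma_y^{w'}(x)>8\gamma_j$.

If this happens at a good $x\in O_j$ for some $y\in Y_j(x)$, then (4) shows that the integrand of $R'_{f^\star}(w')$ at $x$ is at least $\gamma_j$. So the probability in the hypothesis of Lemma 4 is at most
$$\frac{2\epsilon}{C\Lambda\gamma_j}+\frac1n\le p_j.$$

The lemma gives $\mathbb P'(F_j)\le150p_j+O(Kd\Lambda^3/n)$. By (3) and (5),
$$\mathrm{Reg}(h)\le\epsilon/2+O(Kd\Lambda^3/n)\le\epsilon.$$
Each round uses effort $O(\Lambda^5(\Phi+d))$. Sum over rounds and apply (2). ∎

### 7.5 Proof of the Lower Bound

We show that the posterior cannot distinguish an instance from one with a small gap reversed. An accurate learner must therefore have collected a good design. The argument is related to the van Trees inequality (see Gill and Levit, 1995) and to Le Cam's principle that superefficiency is rare.

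**Proof of Theorem 5.** Write $\phi=\bar\phi$. Validity has probability at least $1/2$, so each Gaussian value $f(x;y)$ has standard deviation at most $1$. Thus $\phi(x)\phi(x)^\top\preceq H_y$ for all $x$ and $y$. It follows that $d=\mathbb E[w_y^0\phi^\top H_y^{-1}\phi]\le\mathbb Ew_y^0$, and so $\mathrm{eff}(w^0)\ge d$.

**Step 1: the posterior is smooth.** Fix a twice continuously differentiable function $\mu:\mathbb R\to[1/8,7/8]$ that is the identity on $[1/4,3/4]$ and has zero derivative outside $[0,1]$. Let $C_1\ge1$ bound $|(\log\mu)''|$ and $|(\log(1-\mu))''|$.

Run the learner under the unconditioned Gaussian prior, with Bernoulli$(\mu(f(x;y)))$ costs. This agrees with the original experiment on valid instances. Let
$$r(\xi,x)=\min\{1,\ f(x;h(x))-\min_yf(x;y)\}.$$
Then $\mathbb Er\le2\epsilon$, where $x$ is a fresh example.

Condition on the transcript, including the learner's random bits. Let $Q_t(y)$ be the query indicators, and let $p(\xi)$ be the posterior density. It is proportional to the prior times the likelihoods of the queried costs. The Hessian of $\log p$ in the block $\xi_y$ is therefore at least $-W_y$, where
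$$W_y=H_y+C_1\sum_tQ_t(y)\phi(x_t)\phi(x_t)^\top.$$

Fix $x$, and set $s_y=\sigma_{W_y}(x)\le1$. If $\phi(x)=0$, inequality (12) below is trivial, so assume otherwise. Let $u_y$ be the vector $W_y^{-1}\phi(x)/s_y$, placed in block $y$. Moving $\xi$ by $tu_y$ raises $f(x;y)$ by $ts_y$ and leaves the other labels unchanged.

With $Z_y=\partial_{u_y}\log p$, Taylor's theorem gives
$$p(\xi+tu_y)\ge p(\xi)\exp\big(tZ_y(\xi)-t^2/2\big).$$
Integrating over $\xi$ shows that $\mathbb E_pe^{tZ_y}\le e^{t^2/2}$ for all $t$. Call $\xi$ *typical* if $\max_y|Z_y|\le\sqrt{2\Lambda}$. Atypical parameters have posterior probability at most $2Ke^{-\Lambda}\le1/n$. With $\eta=1/\sqrt{8\Lambda}$, every typical $\xi$ satisfies
$$p(\xi\pm2\eta u_y)\ge e^{-2}p(\xi).\tag{11}$$

**Step 2: unresolved gaps force errors.** Define
$$\rho(\xi,x)=\max_y\ \eta s_y\mathbf 1\{\Delta_y(x)\le\eta s_y\}.$$
Partition the typical parameters with $\rho>0$ into sets $E_y$, according to the first maximizing label.

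For $y\ne h(x)$, translate $E_y$ by $-2\eta u_y$. Afterwards $y$ is the unique best label, by a margin of at least $\eta s_y$, so $r\ge\eta s_y$. These translated sets are disjoint, because they have different best labels.

For $y=h(x)$, translate $E_y$ by $2\eta u_y$. Again $r\ge\eta s_y$ on the image.

Each parameter lies in at most two translated sets. Translations preserve volume, so (11) gives
$$\mathbb E_p\,\rho\le2e^2\,\mathbb E_p\,r+1/n.\tag{12}$$
Averaging over $x$ and the transcript gives $\mathbb E\rho\le31\epsilon$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\mathbb E_x\,\rho(\xi,x)\le124\epsilon/\delta.\tag{13}$$

**Step 3: the queries yield a design.** Define
$$\bar w_y(x)=\sum_{t=1}^n\mathbb P[Q_t(y)=1\mid\xi,\text{ the history before }t,\ x_t=x].$$
Then $\bar w\le n$. Apply Lemma 2 to each label's query matrices, with bound $H_y$, and to the effort per example. With probability at least $1-\delta/4$,
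$$W_y\preceq2C_1\mathbb E_x[(\bar w_y+\Lambda w_y^0)\phi\phi^\top]\ \text{ for all }y,\qquad\mathrm{eff}(\bar w)\le2(L+\Lambda).$$

Let $\kappa=124b/\delta$ and $w=2C_1\kappa^2\eta^{-2}(\bar w+\Lambda w^0)$. Then $\sigma_y^w(x)\le\eta\,\sigma_{W_y}(x)/\kappa\le1$ everywhere, so $w$ is regular. By (13),
$$R_f(w)\le\mathbb E_x\rho/\kappa\le\epsilon/b.$$
Also $w\le\Gamma n$. Since $\mathrm{eff}(w^0)\ge1$, we have $\mathrm{eff}(w)\le\Gamma(L+\mathrm{eff}(w^0))$.

The total failure probability is at most $\delta/2$, and conditioning on validity at most doubles it. ∎

**Proof of Corollary 1.** Take $\delta=1/200$. Give PEAT $n'\ge n$ examples, and let $\Lambda'$ be the corresponding value of $\Lambda$. Apply Theorem 5 with $b=C\Lambda'$, so that $\Gamma=O(\Lambda'^4)$. Some $n'=\tilde O(n+Kd/\epsilon)$ satisfies both $n'\ge C\Lambda'^6\Gamma n$ and $n'\ge CKd\Lambda'^3/\epsilon$. Theorem 4 and $d\le\mathrm{eff}(w^0)$ then give excess cost at most $\epsilon$ and effort $O(\Lambda'^{10}(L+\mathrm{eff}(w^0)))$. ∎

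## 8 Discussion

Krishnamurthy et al. assumed convexity to make their query rule tractable. The same assumption allows polylogarithmically many oracle calls, removes the polynomial dependence of the excess cost on $K$, and permits a nearly optimal choice of individual cost queries.

The results have limits. We have not optimized logarithms, and the statistical bounds for COAL can be smaller when $K$ or $K\theta_1$ is at most polylogarithmic. PEAT returns one classifier at the end of the stream, and it need not be induced by a member of $\mathcal F$. The affine test needs an exact oracle and exact arithmetic. Theorem 5 concerns streaming learners and smoothed families with Bernoulli means in $[1/4,3/4]$. Matching bounds for low-variance costs, and for instances on the boundary of $\mathcal G$, remain open.

## References

- S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. *Theory of Computing*, 2012.
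- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.
- R. Camilleri, Z. Xiong, M. Fazel, L. Jain, K. Jamieson. Selective sampling for online best-arm identification. arXiv:2110.14864, 2021.
- J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.
- D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
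- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*, 2021.
- A. Ganju, S. Aiyer, V. Sriraman, K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.
- C. Gentile, Z. Wang, T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.
- R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Mathematics*, 1960.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019. arXiv:1703.01014.
- Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357, 2022.
- D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.
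- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. arXiv:2310.18786, 2023.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Zhu, R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.
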